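# Funnel control with input filter under relative degree mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free funnel controller of Schaa and Berger uses an input filter with $r-1$ variables, where $r$ is the exact relative degree. We study how far the true relative degree $\rho$ may differ from $r$. For the same filter we construct a smooth feedback, without switching or tuning parameters, that achieves prescribed performance for all systems of their class with $\rho\le r$. It also covers minimum phase systems that have no relative degree, under positivity and growth conditions on the transfer function at infinity. The original feedback tolerates $\rho<r$ for scalar systems, but with several outputs only if $\rho=r-1$ and the gain matrix is a multiple of the identity. For $\rho=r+1$ and a symmetric gain matrix, both feedbacks succeed above an explicit damping threshold, which is sharp for scalar systems and constant funnels. For $\rho\ge r+2$, every system has initial data that lead to finite escape under both feedbacks.

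## 1. Introduction

Funnel control keeps the tracking error of an uncertain system within a prescribed boundary and relies on structural information only, see [2] and the survey [3]. The relative degree is a central part of this information. It is also uncertain in practice, since every neglected actuator lag changes it.

Several funnel controllers avoid derivatives of the output. They use backstepping [4], pre-compensators [5, 6] or high-gain observers [7]. A particularly simple design is based on an input filter. It was introduced for relative degree two in [8] and extended to arbitrary relative degree by Schaa and Berger [1]. All these designs take the exact relative degree as given, as does the subsequent work [9].

Uncertain relative degree has been treated for scalar systems. Miller and Davison [10] obtain prescribed transient behavior for linear minimum phase plants by switching between compensators. Hoagg and Bernstein [11] stabilize linear plants whose relative degree has a known bound, with a monotone adaptive gain and without a transient specification. The funnel controller in [12] covers relative degrees one and two, but uses the output derivative. We are not aware of a published derivative-free funnel controller without switching for multivariable systems of which only an upper bound on the relative degree is known.

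In this paper we construct such a controller from the filter of [1], with no additional states. We also establish the limits of the new and the original feedback. Let $r$ be the relative degree for which the filter is designed, $\rho$ the true one, $n$ the number of outputs and $\Gamma$ the gain matrix. For the system class of [1], in which $\Gamma+\Gamma^\top>0$, the results are as follows.

| | feedback of [1] | new feedback |
|---|---|---|
| $\rho\le r-2$ | succeeds if and only if $n=1$ | succeeds |
| $\rho=r-1$ | succeeds if and only if $\Gamma\in\mathbb RI$ | succeeds |
| $\rho=r$ | succeeds, by [1] | succeeds |
| $\rho=r+1$, $\Gamma=\Gamma^\top$ | succeeds above a damping threshold | the same |
| $\rho\ge r+2$ | finite escape for suitable initial data | the same |

In the first three rows, success refers to all systems with the given $\rho$ and $\Gamma$, all references and all admissible initial data. For $n=1$, the last row persists for every barrier function of restoring sign.

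Section 2 describes the systems and the objective. Section 3 contains the controller and the main result, and Section 4 the limits. Examples and conclusions follow in Sections 5 and 6.

### 1.1. Notation

$\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the open unit ball of $\mathbb R^n$, and $W^{1,\infty}$ is the space of bounded Lipschitz functions. For signals on $[t_0,\omega)$ we write $v\approx w$, or $v=w+O(1)$, if $v-w$ is essentially bounded. The letters $M$ and $\mu$ denote positive constants that may change from line to line.

For a proper rational matrix $H$, the signal $Hw$ is the response to $w$ from the zero state at time $t_0$. We call $H$ *stable* if it is proper and all its poles satisfy $\operatorname{Re}s<0$. In that case $w\approx0$ implies $Hw\approx0$.

## 2. Problem formulation

### 2.1. System class

The systems of [1] have the form

$$y^{(\rho)}=\sum_{i=1}^{\rho-1}R_iy^{(i)}+f\big(\mathbf T(y,\dots,y^{(\rho-1)})\big)+\Gamma u,\qquad y|_{[0,t_0]}=y^0, \tag{1}$$

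where $y(t),u(t)\in\mathbb R^n$, $f$ is continuous, $\Gamma+\Gamma^\top>0$ and $y^0\in\mathcal C^{\rho-1}$. We allow any $\rho\ge1$. If $t_0=0$, then $y^0$ stands for the initial values of $y,\dots,y^{(\rho-1)}$.

With $x=(y,\dots,y^{(\rho-1)})$, this is a special case of

$$\dot x=Ax+Bu+F(\mathbf T(x)),\qquad y=Cx,\qquad x|_{[0,t_0]}=x^0, \tag{2}$$

where $F$ and $x^0$ are continuous. As in [1], the operator $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^N)\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^q)$ has three properties.

- **(T1)** $\mathbf T(x)|_{[t_0,t]}$ depends only on $x|_{[0,t]}$.
- **(T2)** For each $t\ge t_0$ and each continuous history $x$ on $[0,t]$ there are $\tau,\delta,c>0$ as follows. Any two continuous extensions $x_1,x_2$ that stay $\delta$-close to $x(t)$ on $[t,t+\tau]$ satisfy $\|\mathbf T(x_1)-\mathbf T(x_2)\|_\infty\le c\|x_1-x_2\|_\infty$ on that interval.
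- **(T3)** For each $Y>0$, the set $\{\mathbf T(x):\|Cx\|_\infty\le Y\}$ is bounded in $L^\infty$.

Let $G(s)=C(sI-A)^{-1}B$. For $r\ge2$, the class $\Sigma_r$ consists of the systems (2) with the following properties.

- **(A1)** $\det\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}\ne0$ whenever $\operatorname{Re}s\ge0$.
- **(A2)** $G(s)+G(s)^\top\ge0$ for all sufficiently large real $s$.
- **(A3)** $P:=\lim_{s\to\infty}s^{-r}G(s)^{-1}$ exists, and $\langle v,Pv\rangle>0$ whenever $Pv\ne0$.

A condition similar to (A3), with $r=1$, is used for differential-algebraic systems in [13]. Since $P=0$ is allowed, $\Sigma_r\subset\Sigma_{r+1}$, and every system with (A1) and (A2) lies in $\Sigma_r$ for large $r$.

Every system (1) satisfies (A1) and $s^\rho G(s)\to\Gamma$. It therefore belongs to $\Sigma_r$ for all $r\ge\rho$.

### 2.2. Control objective

Let $y_{\rm ref}\in W^{1,\infty}([t_0,\infty),\mathbb R^n)$ and $\varphi\in W^{1,\infty}([t_0,\infty),\mathbb R)$ with $\inf\varphi>0$. Put

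$$e=y-y_{\rm ref},\qquad e_0=\varphi e.$$

A closed-loop solution on $[0,\omega)$ *meets the objective* if $\omega=\infty$, $\sup_{t\ge t_0}\|e_0(t)\|<1$, and the input and all states are bounded. A maximal solution has *finite escape* if $\omega<\infty$.

## 3. Controller design

Fix $r\ge2$. We use the filter of [1],

$$\dot\xi_i=-(r-i)\xi_i+\xi_{i+1},\quad \xi_i(t_0)=\xi_i^0\quad(1\le i\le r-1),\qquad \xi_r:=u. \tag{3}$$

With $p_j(s)=\prod_{l=1}^{r-j}(s+l)$, it satisfies $p_j(\frac{d}{dt})\xi_j=u$. Define

$$\psi(w)=\frac{w}{1-\|w\|^2},\qquad \sigma(\xi)=\frac{\xi}{1+\sqrt{1+\|\xi\|^2}}.$$

The map $\psi:\mathbb B\to\mathbb R^n$ is a diffeomorphism, and $2\psi(\sigma(\xi))=\xi$. The new feedback is

$$\boxed{\begin{aligned}e_i&=4\big(1+\|\xi_i\|^2\big)\big(e_{i-1}+\sigma(\xi_i)\big),\qquad 1\le i\le r-1,\\ u&=-2\psi(e_{r-1}).\end{aligned}} \tag{4}$$

The feedback of [1] has parameters $\hat\theta_i,\vartheta>0$. In the normalized variables $e_i=\theta_i/\hat\theta_i$ it reads

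$$e_i=\frac{\xi_i+c_i\psi(e_{i-1})}{\hat\theta_i}\quad(1\le i\le r-1),\qquad u=-c_r\psi(e_{r-1}), \tag{5}$$

where $c_1=1/\varphi(t)$, $c_i=1/\hat\theta_{i-1}$ for $1<i<r$, and $c_r=\vartheta/\hat\theta_{r-1}$. For (4) we set $c_1=\dots=c_r=2$.

In (5) the nonlinearity acts on the previous error, whereas in (4) it acts on the filter variable. Thus, for fixed filter state, each $e_i$ in (4) is a translate of a positive multiple of $e$. This is what permits an unknown relative degree when $n\ge2$.

For either feedback, the closed loop is defined on the relatively open set

$$\mathcal E=\{(t,x,\xi): t\ge t_0,\ e_0,\dots,e_{r-1}\in\mathbb B\}.$$

Initial data are *admissible* if they lie in $\mathcal E$ at time $t_0$. Whenever $\|e_0(t_0)\|<1$, the choice $\xi_1^0=-c_1\psi(e_0(t_0))$ and $\xi_i^0=0$ for $i>1$ is admissible.

We use the existence theorem [14, Thm. B.1] in the form applied in [1, Step 1]. For a right-hand side that is continuous on $\mathcal E\times\mathbb R^q$, and an operator with (T1)–(T3), admissible data give a solution. Every solution has a maximal extension. The closure of the graph of a maximal solution over $[t_0,\omega)$ is not a compact subset of $\mathcal E$.

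Along any solution $y$ is bounded. Hence $F(\mathbf T(x))$ is bounded, by (T1) and (T3) applied to $x$ frozen at times $t<\omega$.

**Theorem 1.** *Consider a system in $\Sigma_r$, for instance a system (1) with $1\le\rho\le r$. For all $\varphi$ and $y_{\rm ref}$ as in Section 2.2 and all admissible initial data, every maximal solution under (3), (4) meets the objective. If $n=1$, the same holds under (3), (5).*

We need two lemmas, valid for both feedbacks. Write the recursions as $e_i=h_i(t,e_{i-1},\xi_i)$, and let $\partial_wh_i$ and $\partial_\xi h_i$ be the Jacobians in the second and third argument. Put

$$H_0=0,\quad H_k=\partial_\xi h_k,\qquad J_0=\varphi I,\quad J_k=(\partial_wh_k)J_{k-1}.$$

**Lemma 2.**

(a) *There is $b>0$ such that $\|\xi_i+c_i\psi(e_{i-1})\|\le b$ on $\mathcal E$ for $1\le i\le r$.*

(b) *On $\mathcal E$ we have $\langle v,H_kv\rangle\ge\mu\|v\|^2$ for $1\le k\le r-1$.*

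(c) *Let $0\le k\le r-1$, and let $\xi_1,\dots,\xi_k$ be bounded along a solution on some time interval. There, $J_k$ and $H_k$ are bounded and*

$$\dot e_k=J_k\dot y+H_k\xi_{k+1}+O(1). \tag{6}$$

*The bounds depend only on the controller, on $\varphi$, and on bounds for $\xi_1,\dots,\xi_k$ and $\dot y_{\rm ref}$ on that interval.*

*Proof.* For (5), statements (a) and (b) are immediate. For (4), statement (a) is trivial if $i=r$. Let $i<r$ and $\beta=(1+\|\xi_i\|^2)^{1/2}$. Then

$$\|e_{i-1}+\sigma(\xi_i)\|<\frac1{4\beta^2},\qquad 1-\|\sigma(\xi_i)\|\ge\frac1{2\beta}.$$

Hence $1-\|w\|\ge1/(4\beta)$ on the segment from $-\sigma(\xi_i)$ to $e_{i-1}$. The Jacobian

$$\psi'(w)=\frac{I}{1-\|w\|^2}+\frac{2ww^\top}{(1-\|w\|^2)^2} \tag{7}$$

has norm at most $(1-\|w\|)^{-2}\le16\beta^2$ on this segment. This gives (a) with $b=8$.

The matrix $\sigma'(\xi_i)$ is symmetric, and its smallest eigenvalue is $1/(\beta(1+\beta))$. Moreover,

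$$H_i=4\beta^2\sigma'(\xi_i)+2\beta^{-2}e_i\xi_i^\top.$$

The first term is at least $2I$, and the second has norm at most $2\|\xi_i\|/\beta^2\le1$. This proves (b).

In (c), statement (a) confines $e_0,\dots,e_{k-1}$ to a compact subset of $\mathbb B$. So the first derivatives of $h_1,\dots,h_k$ are bounded. Now (6) follows from the chain rule, (3) and $\dot e_0=\varphi\dot y-\varphi\dot y_{\rm ref}+(\dot\varphi/\varphi)e_0$. ∎

**Lemma 3.** *Consider a closed-loop solution on $[0,\omega)$ for a system with (A1).*

(a) *Let $0\le k\le r-1$, and let $\Pi$ be a constant orthogonal projector. Let $U(\cdot)$ be a bounded matrix function with $\langle v,U(t)v\rangle\ge\mu\|v\|^2$ on $\operatorname{im}\Pi$. If*

$$(I-\Pi)\xi_{k+1}\approx0\quad\text{and}\quad\Pi\dot e_k\approx U\Pi\xi_{k+1},$$

*then $\xi_{k+1}$ is bounded.*

(b) *Suppose that $\xi_1,\dots,\xi_r$ are bounded, or that $\xi_1$ and $\dot y$ are bounded. Then $x,\xi,u$ are bounded and $\sup\|e_i\|<1$ for all $i$. If the solution is maximal, it meets the objective.*

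*Proof.* (a) Put $z=\Pi e_k$ and $\Delta=1-\|e_k\|^2$, so that $\Delta\le1-\|z\|^2$. Lemma 2(a) gives $\Pi\xi_{k+1}\approx-c_{k+1}z/\Delta$ and $\|e_k-z\|\le M\Delta$. Therefore

$$\frac{d}{dt}\|z\|^2\le-\frac{\mu\|z\|^2}{1-\|z\|^2}+M.$$

The right-hand side is negative when $\|z\|$ is close to $1$, so $\|z\|\le\varepsilon$ for some $\varepsilon<1$. It follows that

$$1-\varepsilon^2\le1-\|z\|^2=\Delta+\|e_k-z\|^2\le(1+M)\Delta.$$

Thus $\psi(e_k)$ is bounded, and so is $\xi_{k+1}$.

(b) If $\xi_1$ and $\dot y$ are bounded, then (6) and part (a), with $\Pi=I$ and $U=H_k$, bound $\xi_2,\dots,\xi_r$ successively. In both cases Lemma 2(a) then yields $\sup\|e_i\|<1$.

By (A1), the pair $(A,C)$ is detectable. Choose $L$ such that $A-LC$ is Hurwitz. The equation

$$\dot x=(A-LC)x+Bu+Ly+F(\mathbf T(x)) \tag{8}$$

shows that $x$ is bounded. If $\omega<\infty$, the closure of the graph is a compact subset of $\mathcal E$, so the solution is not maximal. ∎

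*Proof of Theorem 1.* We show by induction on $k=0,\dots,r-1$ that $\xi_{k+1}$ is bounded if $\xi_1,\dots,\xi_k$ are. Lemma 3(b) then completes the proof. The main point is that $(\dot y,\xi_{k+1})$ stays within bounded distance of a subspace $\mathcal R_k\subset\mathbb R^n\times\mathbb R^n$ with

$$\langle v,w\rangle\ge0\quad\text{for all }(v,w)\in\mathcal R_k. \tag{9}$$

*Step 1: We pass to a stable transfer function.* With $L$ as in (8), let $\tilde G(s)=C(sI-A+LC)^{-1}B$. Then

$$G(s)=\big(I+C(sI-A)^{-1}L\big)\tilde G(s). \tag{10}$$

Replacing $A$ by $A-LC$ does not change the determinant in (A1). Hence $\tilde G^{-1}$ has no poles in $\operatorname{Re}s\ge0$.

By (8), the difference between $x$ and $(sI-A+LC)^{-1}Bu$ solves a Hurwitz system with bounded forcing. This difference and its derivative are bounded. Since $y$ is bounded and (3) is stable, we obtain

$$\tilde Gu\approx0,\qquad(s\tilde G)u\approx\dot y,\qquad p_j^{-1}u\approx\xi_j\quad(1\le j\le r). \tag{11}$$

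*Step 2: We construct $\mathcal R_0$.* By (A3) and (10), we have $p_1^{-1}\tilde G^{-1}=sP+E$ with $E$ stable. Applying the identity $p_1^{-1}I=Ps\tilde G+E\tilde G$ to $u$ gives

$$\xi_1\approx P\dot y. \tag{12}$$

Take $\mathcal R_0=\{(v,Pv):v\in\mathbb R^n\}$. By (A3), inequality (9) holds, and it is strict if $w\ne0$.

*Step 3: We construct $\mathcal R_k$ for $k\ge1$, assuming that $\xi_k$ is bounded.* Define the rational matrices

$$Z=\begin{bmatrix}s\tilde G\\p_{k+1}^{-1}I\end{bmatrix},\qquad X=I_{2n}-Z(Z^\top Z)^{-1}Z^\top.$$

For real $s>0$, the matrix $X(s)$ is the orthogonal projector with kernel $\operatorname{im}Z(s)$. It is bounded as $s\to\infty$, so $X$ is proper. Its limit $X_\infty$ is an orthogonal projector. Set $\mathcal R_k=\ker X_\infty$.

Let $\pi$ be a monic common denominator of $X$, and put $g=\pi/(s+1)^{\deg\pi}$. Then $X_\infty-gX=:[E_1,E_2]$ is stable and strictly proper. Since $XZ=0$ and $p_k=(s+r-k)p_{k+1}$,

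$$X_\infty Z=(sE_1)\,\tilde G+\big((s+r-k)E_2\big)\,p_k^{-1}.$$

Both factors in parentheses are stable. We apply this identity to $u$. By (11) and $\xi_k\approx0$, we get $X_\infty(\dot y,\xi_{k+1})\approx0$, which is the required bound on the distance.

To verify (9), let $(v,w)\in\mathcal R_k$ and put $(v_s,w_s)=(I-X(s))(v,w)$. Then $(v_s,w_s)\to(v,w)$ as $s\to\infty$, and $(v_s,w_s)=Z(s)z_s$ for some $z_s\in\mathbb R^n$. For large $s$, (10) and (A2) give

$$\big\langle(I+C(sI-A)^{-1}L)v_s,w_s\big\rangle=\frac{s}{p_{k+1}(s)}\langle G(s)z_s,z_s\rangle\ge0.$$

Letting $s\to\infty$ proves (9).

*Step 4: We show that $\xi_{k+1}$ is bounded.* Let $\Pi$ be the orthogonal projector onto $\{w:(v,w)\in\mathcal R_k\text{ for some }v\}$.

Suppose that $(v_0,0)\in\mathcal R_k$. Then $\langle v+\lambda v_0,w\rangle\ge0$ for all $\lambda\in\mathbb R$ and $(v,w)\in\mathcal R_k$, which forces $\Pi v_0=0$. Consequently there is a matrix $K$ with $\Pi v=Kw$ on $\mathcal R_k$.

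By (9), $\langle w,Kw\rangle\ge0$ on $\operatorname{im}\Pi$. For $k=0$ this form is positive definite on $\operatorname{im}\Pi$. Steps 2 and 3 yield

$$(I-\Pi)\xi_{k+1}\approx0,\qquad\Pi\dot y\approx K\Pi\xi_{k+1}.$$

For (4) we have $J_k=j_kI$ with $j_k=\varphi\prod_{i=1}^k4(1+\|\xi_i\|^2)>0$. For (5) with $n=1$, $J_k=j_k$ is a positive scalar by (7). In both cases $J_k$ commutes with $\Pi$, and (6) becomes

$$\Pi\dot e_k\approx(j_kK+\Pi H_k)\,\Pi\xi_{k+1}.$$

The matrix in parentheses is bounded, and its quadratic form is uniformly positive on $\operatorname{im}\Pi$. For $k=0$ this follows from $\inf\varphi>0$, and for $k\ge1$ from Lemma 2(b). Lemma 3(a) completes the induction. ∎

**Remark 4.** The controller does not identify the relative degree. For a system (1) with $m=r-\rho$, the variables $\xi_1,\dots,\xi_m$ are bounded because $y$ is. The variable $\xi_{m+1}$ then acts on $e_m$ through both the filter and the plant, with total gain $H_m+J_m\Gamma$. Under (4), both summands have positive semidefinite symmetric part. Under (5), the second one need not.

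## 4. Limits of the admissible mismatch

From now on we consider systems (1). The next lemma is a polynomial form of the filter estimates in [1, Steps 2 and 3], extended to $\rho\ne r$.

Let $Q(s)=s^\rho I-\sum_{i=1}^{\rho-1}R_is^i$. For $1\le j\le r$ with $\nu:=\rho-r+j\ge1$, write $Q=p_jS+R$ with $\deg R<\deg p_j$. The quotient $S$ is monic of degree $\nu$.

**Lemma 5.** *Let $(y,\xi)$ solve (1), (3) for some locally bounded input, and let $\|y\|\le Y$ on $[0,\omega)$. Then*

$$S(\tfrac{d}{dt})y=\Gamma\xi_j+d,\qquad\|d\|_\infty\le M(Y)+M_0.$$

*For a fixed system and filter, $M(Y)$ depends only on $Y$, and $M_0$ only on the state at $t_0$. Given $\xi^0$ and $y(t_0),\dots,y^{(\nu-1)}(t_0)$, the remaining derivatives at $t_0$ can be chosen such that $M_0=0$.*

*Proof.* Let $\bar f$ be the nonlinear term in (1). It is bounded in terms of $Y$. If $j=r$, then $d=\bar f$. Otherwise $d=S(\frac{d}{dt})y-\Gamma\xi_j$ solves

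$$p_j(\tfrac{d}{dt})d=\bar f-R(\tfrac{d}{dt})y.$$

The signal $d_1=p_j^{-1}\bar f-(R/p_j)y$ solves the same equation and is bounded in terms of $Y$. So $d_0=d-d_1$ solves a homogeneous equation with Hurwitz polynomial $p_j$.

For $0\le i<r-j$, the value $d_0^{(i)}(t_0)$ equals $y^{(\nu+i)}(t_0)$ plus a linear function of $\xi^0$ and the lower derivatives of $y$ at $t_0$. This gives $M_0$, and these values can be made zero one after another. ∎

We call initial data *matched* if $M_0=0$ and $\|y^0-y^0(t_0)\|\le1$ on $[0,t_0]$. The second requirement is compatible with any derivatives at $t_0$, by use of a cutoff function.

### 4.1. The original feedback for $\rho\le r$

**Theorem 6.** *Apply (3), (5) to a system (1) with $m:=r-\rho\ge0$.*

(a) *Suppose that $n=1$, or that $m=0$, or that $m=1$ and $\Gamma\in\mathbb RI$. Then every maximal solution with admissible initial data meets the objective.*

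(b) *In each remaining case let $f=0$. Fix any $R_i$, $\varphi$, $\hat\theta_i$, $\vartheta$ and any admissible initial data, including the value $y_{\rm ref}(t_0)$. Then there is a reference in $W^{1,\infty}$ with this initial value for which the solution has finite escape and $u$ is unbounded.*

Thus neither tuning nor initialization prevents the failure in (b).

*Proof.* (a) The case $n=1$ is contained in Theorem 1, and the case $m=0$ is the theorem of [1] together with Lemma 3(b). Let $m=1$ and $\Gamma=\gamma I$. Then $P=0$, so $\xi_1$ is bounded by (12), whose derivation applies to both feedbacks. Lemma 5 gives $\dot y\approx\gamma\xi_2$. The matrix $J_1=\psi'(e_0)/\hat\theta_1$ is positive definite. Lemma 3(a), with $\Pi=I$ and $U=H_1+\gamma J_1$, bounds $\xi_2$ and hence $\dot y$. Now Lemma 3(b) applies.

(b) Here $n\ge2$ and $1\le m\le r-1$. Solutions are unique, because the closed loop is a locally Lipschitz ordinary differential equation.

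*Step 1: We find a boundary point at which the gain has the wrong sign.* As a function of $(e_0,\dots,e_{m-1})=(w_0,\dots,w_{m-1})$,

$$U:=H_m+J_m\Gamma=\hat\theta_m^{-1}I+c\,\psi'(w_{m-1})\cdots\psi'(w_0)\,\Gamma$$

with a constant $c>0$. Let $v,z_0,\dots,z_{m-1}$ be unit vectors and $w_i=\lambda z_i$. By (7), as $\lambda\uparrow1$,

$$(1-\lambda^2)^{2m}\langle v,Uv\rangle\to2^mc\,\langle v,z_{m-1}\rangle\Big(\prod_{i=1}^{m-1}\langle z_i,z_{i-1}\rangle\Big)\langle z_0,\Gamma v\rangle.$$

If $\Gamma\notin\mathbb RI$, choose $v$ such that $v$ and $\Gamma v$ are linearly independent. Let all $z_i$ equal a unit vector $z$ with $\langle z,v\rangle>0>\langle z,\Gamma v\rangle$.

If $\Gamma=\gamma I$, then $m\ge2$. Choose $v,z_0,z_1$ at mutual angles $2\pi/3$, and let $z_i=z_1$ for $i>1$.

In both cases the limit is negative. Fix $\lambda<1$ with $\langle v,Uv\rangle<0$.

*Step 2: We steer the closed loop close to this point.* Let $t_1=t_0+1$ and $\tau\in(0,1)$. At time $t_1$ we prescribe

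$$e_i=w_i\quad(i<m),\qquad e_m=\tau v,\qquad e_i=0\quad(i>m).$$

For each $t$, the equations (5) define a diffeomorphism $(e_0,\dots,e_{r-1})\mapsto(\xi_1,\dots,\xi_r)$ from $\mathbb B^r$ onto $\mathbb R^{rn}$. Its inverse is obtained by solving for $e_{r-1},\dots,e_0$ in this order.

By (3), the initial and terminal data therefore prescribe the derivatives of $\xi_1$ of orders $0,\dots,r-1$ at $t_0$ and $t_1$. Those of order less than $m$ at $t_1$ depend only on $\xi_1(t_1),\dots,\xi_m(t_1)$. They are bounded uniformly in $\tau$.

There is a smooth $\xi_1$ on $[t_0,t_1]$ with all these derivatives whose $\mathcal C^{m-1}$-norm is bounded uniformly in $\tau$. Indeed, take the Hermite polynomial for all data at $t_0$ and the data of order less than $m$ at $t_1$. Then add

$$\chi\Big(\frac{t-t_1}{\delta}\Big)\sum_{i=m}^{r-1}a_i(t-t_1)^i,$$

where the cutoff $\chi$ equals one near zero and the $a_i$ fit the remaining data. The $\mathcal C^{m-1}$-norm of this term tends to zero with $\delta$.

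Define $\xi_2,\dots,\xi_r=u$ by (3), and $e_0,\dots,e_{r-1}$ by inverting (5). Let $y$ be the response of (1) to $u$. Set $y_{\rm ref}=y-e_0/\varphi$ on $[t_0,t_1]$ and keep it constant afterwards. This reference lies in $W^{1,\infty}$ and has the prescribed initial value. By construction, these signals form the closed-loop solution up to $t_1$.

Up to free responses that do not depend on $\tau$, we have $\xi_m=p_m^{-1}u$ and $y=(Gp_m)p_m^{-1}u$. The matrix $Gp_m$ is proper because $\deg p_m=\rho$. So $y$ is bounded on $[0,t_1]$ uniformly in $\tau$. For $t\ge t_1$ we have $\|y(t)\|\le\|y(t_1)\|+2\|1/\varphi\|_\infty$. Lemma 5 with $j=m+1$ now gives

$$\dot y=\Gamma\xi_{m+1}+O(1)\quad\text{on }[t_0,\omega),\text{ uniformly in }\tau. \tag{13}$$

*Step 3: We show finite escape.* Choose a small closed ball $\mathcal N$ around $(w_0,\dots,w_{m-1},v)$ with two properties. For $(e_0,\dots,e_m)\in\mathcal N$, the vectors $e_0,\dots,e_{m-1}$ lie in a compact subset of $\mathbb B$, and $\langle e_m,Ue_m\rangle$ has a negative upper bound.

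Put $\Delta=1-\|e_m\|^2$. For $t\ge t_1$, as long as the solution remains in $\mathcal N$, Lemma 2 and (13) give

$$\dot e_m=-\frac{c_{m+1}}{\Delta}Ue_m+O(1),\qquad\dot\Delta\le-\frac{2\mu}{\Delta}+M,\qquad\sum_{i=0}^m\|\dot e_i\|\le\frac M\Delta.$$

The constants do not depend on $\tau$, since $\dot y_{\rm ref}=0$ after $t_1$.

For $\tau$ close to $1$, it follows that $\dot\Delta\le-\mu/\Delta$. The path of $(e_0,\dots,e_m)$ then has length at most $M(1-\tau^2)/\mu$, so it cannot leave $\mathcal N$. Hence $\frac{d}{dt}\Delta^2\le-2\mu$ on $[t_1,\omega)$, and $\omega<\infty$.

If $u$ were bounded, all $\xi_i$ would be bounded by (3), contradicting Lemma 3(b). ∎

### 4.2. Relative degree $r+1$

Let $\rho=r+1$ and $\Gamma=\Gamma^\top$. Put $\Lambda=R_r+\binom r2I$. Define the *damping* $a$ as the largest real number with

$$\langle v,\Gamma^{-1}\Lambda v\rangle\le-a\langle v,\Gamma^{-1}v\rangle\quad\text{for all }v\in\mathbb R^n.$$

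For $n=1$ this is $a=-R_r-\binom r2$.

**Theorem 7.** *Let $\rho=r+1$ and $\Gamma=\Gamma^\top$, and use (3) with (4) or (5).*

(a) *Every maximal solution with admissible initial data is global. It meets the objective if, for some $t_1\ge t_0$,*

$$a>\operatorname*{ess\,sup}_{t\ge t_1}\Big(\varphi(t)\|\dot y_{\rm ref}(t)\|+\frac{\dot\varphi(t)}{\varphi(t)}\Big). \tag{14}$$

(b) *Let $n=1$, let $\varphi$ be constant, and let $\ell\ge0$ satisfy $a<\varphi\ell$. For every $\delta>0$ there are admissible initial data and a reference with $\|y_{\rm ref}\|_\infty\le\delta$ and $\|\dot y_{\rm ref}\|_\infty\le\ell$ for which a global solution has $\sup|e_0|=1$ and unbounded input.*

The mechanism in (b) is Fermi–Ulam acceleration [15]: the output bounces between moving walls and gains energy at each bounce.

*Proof. Step 1: We derive an energy identity.* Write

$$v=\dot y,\qquad\kappa=\frac1{1-\|e_0\|^2},\qquad g=\frac{c_1}{\varphi},\qquad V=\|v\|^2+\kappa.$$

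Then $g\in W^{1,\infty}$ and $\inf g>0$. Since $p_1=s^{r-1}+\binom r2s^{r-2}+\cdots$, the quotient in Lemma 5 for $j=1$ is $S=s^2I-s\Lambda+S_0$. Together with Lemma 2(a), this gives

$$\dot v=\Lambda v-g\varphi\kappa\,\Gamma e_0+O(1). \tag{15}$$

For $\eta\in\mathbb R$ define

$$W=\tfrac12\langle v,\Gamma^{-1}v\rangle+\tfrac g2\ln\kappa+\eta\langle e,\Gamma^{-1}v\rangle.$$

It satisfies

$$\mu(\|v\|^2+\ln\kappa)-M\le W\le MV. \tag{16}$$

We use $\kappa\|e_0\|^2=\kappa-1$ and $\ln\kappa\le\sqrt\kappa$. Up to terms $O(\sqrt V)$, the derivatives of the three summands of $W$ are

$$\langle v,\Gamma^{-1}\Lambda v\rangle-g\varphi\kappa\langle e_0,v\rangle,\qquad g\kappa\Big(\varphi\langle e_0,v-\dot y_{\rm ref}\rangle+\frac{\dot\varphi}{\varphi}\Big),\qquad\eta\langle v,\Gamma^{-1}v\rangle-\eta g\kappa.$$

Therefore

$$\dot W=\langle v,\Gamma^{-1}(\Lambda+\eta I)v\rangle+g\kappa\Big(\frac{\dot\varphi}{\varphi}-\varphi\langle e_0,\dot y_{\rm ref}\rangle-\eta\Big)+O(\sqrt V). \tag{17}$$

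*Step 2: We prove (a).* For large $\eta$, the coefficient of $\kappa$ in (17) is at most $-1$. Then $\dot W\le M(1+\|v\|^2)$. By (16) and Gronwall's lemma, $v$ and $\kappa$, and thus $\xi_1$, are bounded on bounded subintervals of $[t_0,\omega)$. Lemma 3(b) shows that $\omega=\infty$.

If (14) holds, choose instead $\eta$ strictly between its two sides. For $t\ge t_1$ we get $\dot W\le-\mu V+M$. By (16), $W$ is bounded above, so $v$ and $\kappa$ are bounded. Lemma 3(b) applies again.

*Step 3: We construct an accelerating reference.* In the situation of (b), append to the closed loop the equation

$$\dot y_{\rm ref}=-\ell e_0,\qquad y_{\rm ref}(t_0)=0.$$

Take matched initial data with $y(t_0)=0$, $\xi^0=0$ and $\dot y(t_0)=v_0>0$. They are admissible. Consider a maximal solution of the augmented system on $[0,\omega)$, and let $[t_0,\omega')$ be the largest interval on which $|y_{\rm ref}|<\delta$. On this interval, all constants in Step 1 are independent of $v_0$, by Lemma 5.

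Choose $a<\eta<\varphi\ell$. Then (17) becomes

$$\dot W=(\eta-a)\frac{v^2}{\Gamma}+g(\varphi\ell-\eta)\kappa+O(\sqrt V).$$

We have $W(t_0)=v_0^2/(2\Gamma)$, and by (16) a large $W$ forces a large $V$. So for large $v_0$, on all of $[t_0,\omega')$,

$$\mu V\le\dot W\le MV,\qquad v^2\le MW,\qquad\int_{t_0}^{\omega'}VW^{-3/2}\,dt\le\frac{M}{v_0}. \tag{18}$$

*Step 4: We show that the reference stays small.* Let $h=(1-e_0^2)v/W$, so that $|h|\le M/v_0$. From (15) and the definition of $W$,

$$\dot e_0=\varphi v+O(1),\qquad(1-e_0^2)\dot v=O(\sqrt V),\qquad v^2=2\Gamma W+O(\sqrt V).$$

Using (18) and $\sqrt V/W\le MVW^{-3/2}$, we obtain

$$\dot h=-4\varphi\Gamma e_0+O(VW^{-3/2}).$$

Integration gives $|y_{\rm ref}(t)|=\ell\,\big|\int_{t_0}^te_0\big|\le M/v_0$. For large $v_0$ this is less than $\delta/2$, so $\omega'=\omega$.

Suppose that $\omega<\infty$, and extend $y_{\rm ref}$ by its limit. Step 2 and Lemma 3(b) then confine the augmented solution to a compact subset of its domain, contradicting maximality. Thus $\omega=\infty$, and $W\to\infty$ by (18).

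If $\kappa$ were bounded, then $z=v+(a-1)y$ would satisfy $\dot z+z=O(1)$ by (15). Then $v$ and $W$ would be bounded. So $\kappa$ is unbounded. By Lemma 2(a) and (3), $\xi_1$ and $u$ are unbounded as well. ∎

### 4.3. Relative degree at least $r+2$

The last obstruction depends only on the relation between $\xi_1$ and the error. It holds however the input is generated.

**Theorem 8.** *Consider a system (1) with $\rho\ge r+2$. Fix $\varphi$, $y_{\rm ref}$, $\xi^0$, numbers $b,\delta,T>0$, and one of the following two conditions.*

(i) *$\|\xi_1\|\le b/(1-\|e_0\|)$.*

(ii) *(For $n=1$.) $\xi_1\operatorname{sgn}e\le b$, and $|\xi_1|\le b$ whenever $|e_0|\le\delta$.*

*Then there is an initial trajectory with $e(t_0)=0$ such that no solution of (1), (3) with bounded input satisfies both this condition and $\|e_0\|<1$ on all of $[t_0,t_0+T]$.*

*In particular, for every such system, both (4) and (5) have admissible initial data that lead to finite escape.*

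Condition (ii) covers every design that keeps $\xi_1+\Psi(e_0)$ within a fixed bound, where $\Psi\in\mathcal C((-1,1),\mathbb R)$ and $w\Psi(w)\ge0$. The barrier $\Psi$ may be arbitrarily steep.

*Proof.* Both feedbacks enforce (i) for some $b$ by Lemma 2(a), and the data $e(t_0)=0$, $\xi^0=0$ are admissible. So the last assertion follows from the first.

We use matched initial data depending on a large parameter $v_0$, and suppose that a solution as in the statement exists. Lemma 5 with $j=1$ gives

$$S(\tfrac{d}{dt})y=\Gamma\xi_1+d,\qquad\nu=\deg S\ge3,\qquad\|d\|_\infty\le M. \tag{19}$$

Here and below, all constants are independent of $v_0$ and of the input.

*Step 1: We treat condition (i).* Let $\dot y(t_0)=v_0z$ with $\|z\|=1$, and let $y^{(i)}(t_0)=0$ for $2\le i<\nu$. Put $\varphi_0=\varphi(t_0)$ and $\tau=4/(\varphi_0v_0)$, with $v_0$ so large that $\tau<\min\{1,T\}$.

Since $\nu\ge3$, the impulse response from the right-hand side of (19) to $\dot y$ vanishes at time zero. On $[t_0,t_0+\tau]$, variation of constants therefore gives

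$$\|\dot e_0(t)-\varphi_0v_0z\|\le M(1+\mathcal I(t)),\qquad\mathcal I(t):=\int_{t_0}^t(t-s)\|\xi_1(s)\|\,ds.$$

As long as $\mathcal I\le1$, both $\dot e_0(t)$ and $e_0(t)/(t-t_0)$ equal $\varphi_0v_0z+O(1)$. For large $v_0$, this implies $\frac{d}{dt}\|e_0\|\ge\varphi_0v_0/2$. Hence $1-\|e_0(s)\|\ge\varphi_0v_0(t-s)/2$ for $s\le t$, and (i) yields

$$\mathcal I(t)\le\frac{2b\tau}{\varphi_0v_0}<1.$$

So these estimates persist up to $t_0+\tau$. There they give $\|e_0\|\ge2$, a contradiction.

*Step 2: We reduce condition (ii) to a chain with positive coefficients.* Let $\bar\xi$ be $\xi_1$ clipped to $[-b,b]$, and put $\zeta=\xi_1-\bar\xi$. Then $\zeta e\le0$, and $\zeta=0$ whenever $|e_0|\le\delta$.

Let $\bar y$ solve $S(\frac{d}{dt})\bar y=\Gamma\bar\xi+d$ with $\bar y(t_0)=y_{\rm ref}(t_0)$ and zero initial derivatives. We may decrease $T$, independently of $v_0$, so that $|\bar y-y_{\rm ref}|\le\delta':=\delta/(2\|\varphi\|_\infty)$. Then $z=y-\bar y$ satisfies

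$$S(\tfrac{d}{dt})z=\Gamma\zeta,\qquad z\zeta\le0,\qquad\zeta=0\text{ if }|z|\le\delta',\qquad|z|\le M.$$

Take the fundamental system of $S(\frac{d}{dt})$ whose Wronski matrix at $t_0$ is the identity. Let $D_i$ be the Wronskian of its first $i$ members, and let $D_0=1$. Near $t_0$ all $D_i$ are positive. There we define

$$\alpha_0=\frac1{D_1},\qquad\alpha_i=\frac{D_{i-1}D_{i+1}}{D_i^2}\quad(0<i<\nu),\qquad\alpha_\nu=\frac{D_{\nu-1}}{D_\nu}.$$

Pólya's factorization [16] states that the functions $z_1=\alpha_0z$ and $z_{i+1}=\dot z_i/\alpha_i$ satisfy $\dot z_\nu=\alpha_\nu S(\frac{d}{dt})z$. Hence, for small $T$, there are constants $0<h_0<h_1$ with

$$\dot z_i=\alpha_iz_{i+1}\ (i<\nu),\qquad z_1\dot z_\nu\le0,\qquad\dot z_\nu=0\text{ if }|z_1|\le h_0,\qquad|z_1|\le h_1. \tag{20}$$

Choose $\chi>1$ such that

$$\lambda:=\chi^{-2}\sqrt{h_1/(h_1-h_0)}>1.$$

Since $\alpha_i(t_0)=1$, we may decrease $T$ further so that $\chi^{-1}\le\alpha_i\le\chi$. Choose $\dot y(t_0),\dots,y^{(\nu-1)}(t_0)$ such that $(z_1,\dots,z_\nu)(t_0)=(0,v_0,0,\dots,0)$.

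*Step 3: We show that each bounce multiplies the speed by at least $\lambda$.* Suppose that at some time $s_0$

$$z_1=0,\qquad z_2=v>0,\qquad z_3,\dots,z_\nu\ge0,\qquad s_0+5\chi^3h_1/v<t_0+T.$$

Let $s_3$ be the next zero of $z_1$, or $t_0+T$ if there is none. On $[s_0,s_3]$, the function $z_\nu$ is nonincreasing. Downward induction on $i$ shows the following for $i\ge2$: once $z_i$ is negative, $z_i,\dots,z_\nu$ remain negative and nonincreasing until $s_3$.

Let $[s_0,s_1]$ and $[s_0,s_2]$ be the maximal initial subintervals of $[s_0,s_3]$ on which $z_3\ge0$ and $z_2\ge0$, respectively.

On $[s_0,s_1]$ we have $z_2\ge v$. Hence $s_1-s_0\le\chi h_1/v$ and $s_1<s_3$. Until $z_1$ reaches $h_0$, the function $z_\nu$ is constant and all $z_i$ are nonnegative. So $z_1(s_1)\ge h_0$.

On $[s_1,s_2]$, the function $z_2$ is nonnegative and concave in the time variable $\int\alpha_2\,dt$. Therefore

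$$\frac{v(s_2-s_1)}{2\chi}\le\int_{s_1}^{s_2}\alpha_2z_2\,dt\le\chi^2h_1.$$

Thus $s_2-s_1\le2\chi^3h_1/v$, which implies $s_2<s_3$ and $z_2(s_2)=0$.

Put $h=z_1(s_2)$ and $\beta=-z_3(s_2)>0$. We have $\frac{d}{dt}z_2^2=2(\alpha_2/\alpha_1)z_3\dot z_1$, and $|z_3|\le\beta$ on $[s_1,s_2]$. Integration gives

$$v^2\le2\chi^2\beta(h-h_0). \tag{21}$$

On $[s_2,s_3]$ we have $z_3\le-\beta$, so $z_1(t)\le h-\beta(t-s_2)^2/(2\chi^2)$. With (21), this gives $s_3-s_2\le2\chi^2h_1/v$. Altogether $s_3-s_0\le5\chi^3h_1/v$, so $s_3$ is a zero of $z_1$. Integrating $\frac{d}{dt}z_2^2$ over $[s_2,s_3]$ and using (21), we find

$$z_2(s_3)^2\ge2\chi^{-2}\beta h\ge\chi^{-4}\frac{h}{h-h_0}\,v^2\ge\lambda^2v^2.$$

Moreover, $z_2,\dots,z_\nu$ are negative at $s_3$.

The relations (20) are invariant under changing the sign of all $z_i$, so the argument can be repeated from $s_3$. Choose $v_0$ such that

$$\frac{5\chi^3h_1}{v_0}\sum_{i\ge0}\lambda^{-i}<T.$$

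Then it can be repeated indefinitely within $[t_0,t_0+T]$. The continuous function $z_2$ is therefore unbounded on a compact interval, a contradiction. ∎

## 5. Examples

*An overestimated relative degree.* The simulation in [1] uses $r=3$ and $\Gamma=\begin{bmatrix}2&0.2\\0.2&2\end{bmatrix}$. Apply the same controller to $\ddot y=\Gamma u$ or $\dot y=\Gamma u$. By Theorem 6, for every tuning there is a bounded Lipschitz reference that causes finite escape. By Theorem 1, the feedback (4) with $r=3$ handles both plants, as well as every third-order system (1).

*A system without relative degree.* The transfer function

$$G(s)=\frac1s\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac1{s^2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$$

has neither a strict nor a vector relative degree. It is positive definite for $s>0$, its inverse is a polynomial of degree two, and $P=\frac14\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ for $r=2$. A minimal realization therefore belongs to $\Sigma_r$ for every $r\ge2$.

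*Neglected actuators.* Consider the scalar plant $y^{(3)}=w$ with actuator $\varepsilon\dot w=-w+u$, and let $r=3$. Then $\rho=4$ and $a=1/\varepsilon-3$. Take $\varphi\equiv10$ and references with $|\dot y_{\rm ref}|\le1$. By Theorem 7, both feedbacks always meet the objective if $\varepsilon<1/13$, and both can produce unbounded inputs if $\varepsilon>1/13$.

With a second lag in series, Theorem 8 gives finite escape for suitable initial data, however fast the lags are. With $r=5$, Theorem 1 covers the plant with zero, one or two lags and arbitrary time constants.

## 6. Conclusion

An upper bound on the relative degree suffices for funnel control with the input filter of [1]. For scalar systems the original feedback already has this property. For multivariable systems it does not in general, and the feedback (4) provides it with the same number of states. If the relative degree is underestimated by one and the gain is symmetric, sufficient damping compensates for the missing filter variable. If it is underestimated by two or more, neither feedback succeeds for all initial data, whatever the system.

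The negative results concern the two feedbacks and the designs covered by Theorem 8, not arbitrary dynamic output feedback. For $\rho=r+1$, the case of equality in the damping threshold and the case of a nonsymmetric gain matrix are not decided here.
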